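\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\err}{\operatorname{Err}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\ace}{d_{\mathrm{ACE}}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{A short proof of consistent Bayesian community recovery\\ in multilayer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether two communities can be recovered from a multilayer network depends on the number of nodes $N$ and on the R\'enyi divergence $I_T$ between intra- and inter-block interactions. Alaluusua and Leskel\"a proved that, under a uniform prior, the posterior achieves almost exact recovery when $NI_T\to\infty$ and exact recovery when $NI_T\ge(2+\delta)\log N$. We deduce both results from one finite-sample inequality with a self-contained proof of a few lines. The proof uses no hypothesis tests and does not treat small and large errors separately: a chord of the exponential function turns the whole error bound into one geometric series. It also relaxes the condition for exact recovery to $NI_T-2\log N\to\infty$, and an example shows that no finite limit suffices here.

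\vspace{12pt}\noindent
\textbf{MSC2020:} 05C80, 62F15, 62H30
\end{abstract}

\section{Introduction}

In community recovery, one observes interactions between pairs of nodes and tries to find the hidden groups behind them. The standard model for this task is the stochastic block model (SBM) \cite{HLL}. For a single network with two equal blocks, the threshold for exact recovery was found in \cite{ABH,MNS}. The R\'enyi divergence of order $1/2$ also governs minimax error rates \cite{ZZ} and recovery from weighted or temporal interactions \cite{JL,ADL}.

The Bayesian form of the question asks whether the posterior distribution concentrates near the true partition. For one layer and two blocks of unknown sizes, Kleijn and van Waaij \cite{KvW} proved almost exact recovery, and exact recovery when the divergence is at least $(4+\delta)\frac{\log N}{N}$. Alaluusua and Leskel\"a \cite{AL} allowed any number of layers and lowered the constant from $4$ to $2$.

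The proof in \cite{AL} has two stages. The first bounds the posterior error by a sum of terms $\binom Nk e^{-k(N-k)I_T/2}$. It builds a maximum of likelihood ratio tests, bounds their errors by a result in \cite{GvdV}, passes from tests to posteriors by a lemma in \cite{Kleijn}, and evaluates a Mirkin distance. The second stage is where the constant $2$ is gained. It cuts the sum at $k=N^{2/3}$ and uses different estimates to compare one part with an exponential series and the other with a geometric series.

This paper replaces each stage by one elementary inequality. We reach the same sum directly from Bayes' formula, using $a+b\ge2\sqrt{ab}$. We then bound all of its terms at once, using the fact that an exponential function lies below its chords. No cutoff has to be chosen, nothing is quoted from other work, and both theorems of \cite{AL} follow by substitution, in a stronger form.

The ingredients have precedents. Working with square roots of likelihood ratios instead of tests is a known route to posterior consistency; see Walker \cite{Walker}. The exponent $k(N-k)$ and the resulting sum appear in \cite{KvW}, where a geometric series is used for almost exact recovery, and a similar sum bounds the error of maximum likelihood in \cite[Theorem~3.1]{JL}. Convexity in $k$ has been used in first-moment estimates for the connectivity of random graphs; see for example \cite{BHK}. What we add is the chord estimate \eqref{eq:chord}, which lets a single geometric series retain the constant $2$.

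\subsection{Notation}

We use the setting of \cite{AL}. Write $[N]=\{1,\dots,N\}$, and let $Ph$ be the expectation of a function $h$ under a distribution $P$. The Bernoulli distribution with mean $p$ is $\Ber_p$. The R\'enyi divergence of order $1/2$ between $\Ber_p$ and $\Ber_q$ equals\footnote{This is the quantity defined in \cite[Section~1.1]{AL} and used in the proofs there. The display in \cite[Section~2.1]{AL} omits the $-2\log$.}
\[
 I(p,q)=-2\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)\in[0,\infty].
\]

\subsection{Multilayer stochastic block model}

There are $N\ge2$ nodes and $T\ge1$ layers. A block structure is an element of $\cZ=\{z:[N]\to\{1,2\}\}$, with no restriction on the block sizes. In layer $t$, two nodes are linked with probability $p_t\in[0,1]$ if they share a block and with probability $q_t\in[0,1]$ otherwise, independently over pairs and layers. Thus the data $X=(X_{ij})_{i<j}$, where $X_{ij}\in\{0,1\}^T$, have the distribution
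\[
 P_z(X)=\prod_{i<j}F_{z(i)z(j)}(X_{ij}),
\]
with $F_{11}=F_{22}=f=\otimes_{t}\Ber_{p_t}$ and $F_{12}=F_{21}=g=\otimes_{t}\Ber_{q_t}$. The separation between $f$ and $g$ is measured by
\[
 I_T=\sum_{t=1}^T I(p_t,q_t).
\]

\subsection{Bayesian inference}

Throughout the paper the prior is uniform on $\cZ$, so the posterior is
\begin{equation}
 \label{eq:Bayes}
 \Pi_X(w)=\frac{P_w(X)}{\sum_{v\in\cZ}P_v(X)},\qquad w\in\cZ.
\end{equation}
Let $\Ham(w,z)$ be the number of nodes at which $w$ and $z$ differ. Since the names of the two blocks cannot be identified, errors are counted by
\[
 \ace(w,z)=\min\{\Ham(w,z),\,N-\Ham(w,z)\}.
\]
When $z$ is the true block structure, the expected posterior probability of more than $r$ errors is
\[
 \err_z(r)=P_z\Pi_X\{w:\ace(w,z)>r\}.
\]

\subsection{Large-scale recovery}

Limits are taken along a sequence of models in which $N$, $T$, the link probabilities and $z$ may all vary. We write $a\gg b$ when $b/a\to0$. The posterior \emph{exactly recovers} $z$ if $\err_z(0)\to0$. It \emph{almost exactly recovers} $z$ if $\err_z(\epsilon N)\to0$ for each fixed $\epsilon>0$.

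\section{Information-theoretic thresholds}

The two theorems below contain Theorems~1 and~2 of \cite{AL}, respectively. In both, the convergence is uniform in $z$.

\subsection{Main results}

\begin{theorem}
\label{the:AlmostExact}
If $NI_T\to\infty$, then the posterior almost exactly recovers every block structure $z$. Moreover, $\err_z(\epsilon N)\to0$ also when $\epsilon>0$ varies along the sequence, provided that $\epsilon\gg e^{-NI_T/2}$.
\end{theorem}

As in \cite{AL}, the number of nodes may remain bounded. The second assertion adds a contraction rate. Its exponent agrees with that of the minimax rate $e^{-(1+o(1))NI_1/2}$ obtained in \cite{ZZ} for one layer and two blocks.

\begin{theorem}
\label{the:Exact}
If $NI_T-2\log N\to\infty$, then the posterior exactly recovers every block structure $z$. In particular, this holds if $N\to\infty$ and $I_T\ge(2+\delta)\frac{\log N}{N}$ for a fixed $\delta>0$.
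\end{theorem}

The second assertion is \cite[Theorem~2]{AL}. The assumption $N\to\infty$ is implicit in that statement and is used in its proof. It cannot be dropped, because $\err_z(0)$ is a positive constant for a fixed model with link probabilities in $(0,1)$. The first assertion needs no such assumption, and also covers bounded $N$ with $I_T\to\infty$.

\section{An example}
\label{sec:example}

This section shows that the infinite limit in Theorem~\ref{the:Exact} cannot be replaced by a large finite one. It is not used in the proofs.

Take $T=2$ with $(p_1,q_1)=(p,0)$ and $(p_2,q_2)=(0,p)$, where $0<p<1$. Then $I_T=-2\log(1-p)$, and for every $z$ the union of the two layers is an Erd\H{o}s--R\'enyi graph $G(N,p)$. The layer of a link reveals whether its endpoints share a block. Hence the block structures with positive likelihood are those obtained from $z$ by swapping the labels on a union of connected components. They all have likelihood $p^m(1-p)^{\binom N2-m}$, where $m$ is the number of links. If $C$ is the number of components, it follows that
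\[
 \err_z(0)=P_z\big(1-2^{1-C}\big)\ge\tfrac12P_z(C\ge2).
\]
Fix $c\in\mathbb R$, put $p=(\log N+c)/N$, and let $N\to\infty$. The probability that $G(N,p)$ is connected then tends to $\exp(-e^{-c})$; see \cite{ER} or \cite[Proposition~5]{Curien}. So exact recovery fails, although $NI_T-2\log N\to2c$.

\section{Final remarks}

The proofs depend on $f$ and $g$ only through $\sum_x\sqrt{f(x)g(x)}$. They therefore apply unchanged to any two distributions on $\{0,1\}^T$, including those with dependent layers, if $I_T$ is read as the R\'enyi divergence of order $1/2$ between them. Section~\ref{sec:example} concerns sharpness over the whole model class, and we do not claim that the condition of Theorem~\ref{the:Exact} is necessary in each individual model. As in the theorems of \cite{AL}, there are two blocks and the link probabilities are known.

\section{Proofs}

Since $f$ and $g$ are product distributions,
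\[
 \rho:=\sum_{x\in\{0,1\}^T}\sqrt{f(x)g(x)}=e^{-I_T/2}\in[0,1].
\]

\subsection{Upper bound on posterior mass}

\begin{lemma}
\label{the:Mass}
If $\ace(w,z)=k\ge1$, then $P_z\Pi_X(w)\le\frac12\rho^{k(N-k)}$.
\end{lemma}

\begin{proof}
The denominator in \eqref{eq:Bayes} is at least $P_z(X)+P_w(X)\ge2\sqrt{P_z(X)P_w(X)}$, and only observations with $P_z(X)P_w(X)>0$ contribute to $P_z\Pi_X(w)$. Hence
\[
 P_z\Pi_X(w)
 \le\frac12\sum_X\sqrt{P_z(X)P_w(X)}
 =\frac12\prod_{i<j}\sum_x\sqrt{F_{z(i)z(j)}(x)\,F_{w(i)w(j)}(x)}.
\]
The factor of a pair $\{i,j\}$ is $\rho$ if $w$ and $z$ differ at exactly one of $i$ and $j$, and is $1$ otherwise. As $w$ and $z$ differ at $k$ or $N-k$ nodes, there are $k(N-k)$ pairs of the first kind.
\end{proof}

\subsection{A finite-sample estimate}

\begin{lemma}
\label{the:Series}
For every $z\in\cZ$ and every integer $r\ge0$,
\[
 \err_z(r)\le\sum_{k>r}b^k,
 \qquad\text{where}\quad
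 b=\frac{eN}{r+1}\,\rho^N+2e\rho^{N/2}.
\]
In particular, $\err_z(r)\to0$ whenever $b\to0$.
\end{lemma}

\begin{proof}
Let $r<k\le N/2$. The convex function $x\mapsto\rho^x$ lies below its chord on $[N/2,N]$, so
\begin{equation}
 \label{eq:chord}
 \rho^{N-k}\le\Big(1-\frac{2k}{N}\Big)\rho^N+\frac{2k}{N}\,\rho^{N/2}.
\end{equation}
Multiplying by $eN/k$ gives $\frac{eN}{k}\rho^{N-k}\le b$. At most $2\binom Nk$ block structures $w$ satisfy $\ace(w,z)=k$, and $\binom Nk\le N^k/k!\le(eN/k)^k$. By Lemma~\ref{the:Mass},
\[
 \err_z(r)
 \le\sum_{r<k\le N/2}\Big(\frac{eN}{k}\,\rho^{N-k}\Big)^k
 \le\sum_{k>r}b^k.
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{the:AlmostExact}}

Take $r=\lfloor\epsilon N\rfloor$ in Lemma~\ref{the:Series}, so that $\err_z(\epsilon N)=\err_z(r)$. Since $\rho^N=e^{-NI_T/2}\to0$, we have $b\le e\rho^N/\epsilon+2e\rho^{N/2}\to0$ whenever $\epsilon\gg\rho^N$, and in particular for each fixed $\epsilon>0$. \qed

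\subsection{Proof of Theorem~\ref{the:Exact}}

Take $r=0$ in Lemma~\ref{the:Series}. The hypothesis says that $N\rho^N\to0$, so $b=eN\rho^N+2e\rho^{N/2}\to0$. In the special case stated, $NI_T-2\log N\ge\delta\log N\to\infty$. \qed

\begin{thebibliography}{99}

\bibitem{HLL}
P.~W. Holland, K.~B. Laskey, and S.~Leinhardt, ``Stochastic blockmodels: First steps,'' \emph{Social Networks}, vol.~5, no.~2, pp. 109--137, 1983.

\bibitem{ABH}
E.~Abbe, A.~S. Bandeira, and G.~Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Transactions on Information Theory}, vol.~62, no.~1, pp. 471--487, 2016.

\bibitem{MNS}
E.~Mossel, J.~Neeman, and A.~Sly, ``Consistency thresholds for the planted bisection model,'' in \emph{Proceedings of the 47th Annual ACM Symposium on Theory of Computing}, 2015, pp. 69--75.

\bibitem{ZZ}
A.~Y. Zhang and H.~H. Zhou, ``Minimax rates of community detection in stochastic block models,'' \emph{Annals of Statistics}, vol.~44, no.~5, pp. 2252--2280, 2016.

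\bibitem{JL}
V.~Jog and P.-L. Loh, ``Information-theoretic bounds for exact recovery in weighted stochastic block models using the Renyi divergence,'' 2015, arXiv:1509.06418.

\bibitem{ADL}
K.~Avrachenkov, M.~Dreveton, and L.~Leskel\"a, ``Community recovery in non-binary and temporal stochastic block models,'' 2022, arXiv:2008.04790.

\bibitem{KvW}
B.~J.~K. Kleijn and J.~van Waaij, ``Confidence sets in a sparse stochastic block model with two communities of unknown sizes,'' 2021, arXiv:2108.07078.

\bibitem{AL}
K.~Alaluusua and L.~Leskel\"a, ``Consistent Bayesian community recovery in multilayer networks,'' 2022, arXiv:2202.05823.

\bibitem{GvdV}
S.~Ghosal and A.~van~der Vaart, \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem{Kleijn}
B.~J.~K. Kleijn, ``Frequentist validity of Bayesian limits,'' \emph{Annals of Statistics}, vol.~49, no.~1, pp. 182--202, 2021.

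\bibitem{Walker}
S.~Walker, ``New approaches to Bayesian consistency,'' \emph{Annals of Statistics}, vol.~32, no.~5, pp. 2028--2043, 2004.

\bibitem{BHK}
A.~Blum, J.~Hopcroft, and R.~Kannan, \emph{Foundations of Data Science}. Cambridge University Press, 2020.

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi, ``On random graphs I,'' \emph{Publicationes Mathematicae Debrecen}, vol.~6, pp. 290--297, 1959.

\bibitem{Curien}
N.~Curien, ``Erd\H{o}s--R\'enyi Poissonized,'' 2022, arXiv:2211.01828.

\end{thebibliography}

\end{document}
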